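# Preference-Based Reward Learning under Partial Observability without Learning the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward learning from an evaluator who tracks the latent state of a POMDP with a Bayesian filter and prefers trajectories with larger belief-based return. The existing end-to-end guarantee first estimates the dynamics, which requires identifiability and a good initialization. We show that this step can be removed. Suppose that the transition probabilities lie within a factor $\Gamma$ of a common distribution, as in any softmax model with bounded scores, and that the logged trajectories satisfy a corresponding dependence bound. We learn the belief-based reward to accuracy $\epsilon$ on the logged distribution in time
$$
\Gamma^{O(\log\Gamma)}\,\operatorname{poly}\big(|\mathbb A|,|\hat{\mathbb S}|,T,1/\epsilon\big),
$$
where $\mathbb A$ and $\hat{\mathbb S}$ are the action and observation sets and $T$ is the horizon. The polynomial has absolute degree. The number of latent states and the observation kernel are arbitrary, and no features, dynamics model or initialization are supplied. The algorithm requests one batch of comparisons between trajectories spliced together from the logs. Without splicing, every statistical-query algorithm needs resources exponential in $\Gamma$, and needs superpolynomial resources even under a strong Dobrushin condition.

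## 1 Introduction

When an interaction has a hidden state, an evaluator can judge an action only through a belief about that state. Zolnouri and Cayci (2026) formalize this with a Bradley–Terry model in which a trajectory is scored by the sum of its belief-averaged rewards. They estimate a log-linear POMDP by gradient EM, run the estimated filter, and fit the reward on the resulting beliefs.

Their guarantee requires known features, a Dobrushin condition, nonsingular observed information, and an initial estimate close to the true dynamics. Their error bound also contains a term, of order the square root of the belief error, that further comparisons do not reduce. These requirements come from estimating the dynamics, a task that is believed to be computationally hard in general (Mossel and Roch, 2006).

One can avoid the dynamics by regressing on a recent window of the history. If the filter needs $L$ steps to forget its past, however, there are $(|\mathbb A||\hat{\mathbb S}|)^L$ windows. This cost is exponential in the mixing time. Since $L$ grows like $\log(1/\epsilon)$, it is superpolynomial even when mixing is fast.

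We ask whether the belief-based reward can be learned efficiently when the dynamics are neither known nor identifiable. The obstacle is the normalization in Bayes' rule. The reward is a quotient of two low-rank functions of the history, and the evaluator reveals only the quotient. A quotient of low-rank matrices can have full rank, so algorithms for weighted automata do not apply directly.

Our method rests on two observations. First, once values of the quotient are known, finding *some* numerator and denominator of small factorization norm is a convex problem. The solution need not resemble the true likelihood, but it generalizes. Second, combining these local solutions multiplies the error by a power of $\Gamma$. We therefore combine them along a balanced tree, so that this loss is compounded only $\log_2L$ times.

**Contributions.**

- **Efficient reward learning with unknown dynamics.** Theorem 6.1 gives a global guarantee with no model-mismatch term. For transition scores bounded by $R\ge1$, the cost is $e^{O(R^2)}$ times a fixed polynomial. To our knowledge, this is the first such guarantee that needs neither rank conditions nor access to the model's conditional probabilities.
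- **A noise-tolerant learner for quotients.** Theorem 5.4 learns any function on words that is a quotient of bounded-norm factorizations across each interval, from approximate values of the quotient alone.
- **A separation from passive feedback.** Proposition 6.3 shows that no statistical-query algorithm achieves a comparable bound from feedback on unmodified trajectories.

**Organization.** Section 3 gives the model and Section 4 establishes the quotient structure. Section 5 presents the algorithm, which Section 6 applies to preferences. Complete proofs are in the appendices.

## 2 Related Work

Lang et al. (2024) and Lang and Forré (2025) study which returns are determined by partially informed feedback when the evaluator's belief model is known, or is covered by a known model. Chang et al. (2020) identify hidden dynamics from trajectories and then recover rewards from choices. Mattila et al. (2020) reconstruct a hidden Markov model from entire posterior vectors. Our learner sees only noisy comparisons and does not recover the latent model.

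Efficient methods for hidden-state models usually need rank conditions (Hsu et al., 2012) or enumerate finite windows (Kara and Yüksel, 2020; Golowich et al., 2022; Jordan and Kamgarpour, 2026). Queries can remove both restrictions. Weighted automata are learnable from exact value and equivalence queries (Beimel et al., 2000). Following Kakade et al. (2023), Liu and Moitra (2025) learn any low-rank sequence distribution in polynomial time from conditional samples. Theirs is the closest algorithmic result, and it needs no positivity assumption. Conditional samples, however, give access to the denominator in Bayes' rule. We have no such access, and our logs need not even follow the evaluator's model.

Several ingredients of our proof have precedents. Clearing denominators is classical in rational approximation (Cheney and Loeb, 1961). Factorization norms are standard convex substitutes for rank (Srebro and Shraibman, 2005). Balanced trees limit error growth in tensor interpolation (Savostyanov, 2014), and our generalization step is a sample-compression argument (Littlestone and Warmuth, 1986). The lower bound adapts the parity constructions of Mossel and Roch (2006) and Sharan et al. (2018), and uses the statistical-query argument of Kearns (1998).

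## 3 Setup and Preliminaries

### 3.1 POMDP model and trajectories

The evaluator has a finite latent space $\mathbb S$, an initial belief $\nu_0$, a transition kernel $P(s'\mid s,a)$, an observation kernel $\Phi(y\mid s)$, and a reward $r:\mathbb S\times\mathbb A\to[-1,1]$. All of these are unknown to the learner.

A trajectory is a word over the alphabet $\mathbb X=\mathbb A\times\hat{\mathbb S}$. For a letter $(a,y)$, define the matrix
$$
K_{(a,y)}(s,s')=P(s'\mid s,a)\,\Phi(y\mid s'),
$$
and let $K_h$ be the product of these matrices along a word $h$. Beliefs are row vectors, and filtering from $b$ along $h$ gives
$$
b\cdot h=\frac{bK_h}{bK_h\mathbf 1}.
$$
Write $r_a=r(\cdot,a)$. For $\tau=(a_0,y_1)\cdots(a_{n-1},y_n)$, let $b_t=\nu_0\cdot\tau_{1:t}$. The *belief-based reward* at time $t$ is $b_tr_{a_t}$, and the score of the trajectory is
$$
U(\tau)=\sum_{t=0}^{n-1}b_tr_{a_t}.
$$

**Assumption 3.1 (Bounded transition ratios).** For a known $\Gamma\ge2$, there is a distribution $\pi$ on $\mathbb S$ such that
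$$
\Gamma^{-1}\pi(s')\le P(s'\mid s,a)\le\Gamma\pi(s')\qquad\text{for all }s,a,s'.
$$
Every observation is possible, meaning that $\sum_s\pi(s)\Phi(y\mid s)>0$ for all $y$.

**Remark 3.2 (Models covered).** A softmax kernel with scores in $[-R,R]$ satisfies the assumption with $\pi$ uniform and $\Gamma=\max\{2,e^{2R}\}$. This includes the log-linear and neural-softmax models of Zolnouri and Cayci, without their Dobrushin or lazy-training conditions. A tabular kernel with entries at least $p_{\min}$ satisfies it with $\Gamma=\max\{2,1/p_{\min}\}$.

### 3.2 Logged trajectories and preference data

The learner can draw independent unlabeled trajectories from a distribution $\mu$ on $\mathbb X^T$. For an interval $I$ of positions, $\mu_I$ denotes the corresponding marginal.

**Assumption 3.3 (Bounded dependence in the logs).** For every $t$, every $u\in\mathbb X^t$ and every $v\in\mathbb X^{T-t}$,
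$$
\mu(uv)\le\Gamma^2\,\mu_{[1,t]}(u)\,\mu_{[t+1,T]}(v).
$$

This holds automatically if the logs come from any POMDP satisfying Assumption 3.1 under fixed or independently drawn actions. It also holds for any environment and finite-memory policy whose joint state takes each attainable value with probability at least $\Gamma^{-2}$ at each time. Appendix A verifies both claims.

The learner may submit any two trajectories of length at most $T$. Each submission returns an independent label with
$$
\mathbb P(\tau\succ\tau')=\sigma\big(U(\tau)-U(\tau')\big),\qquad \sigma(x)=\frac1{1+e^{-x}}.
$$
We also treat the case in which both trajectories must have length exactly $T$.

The goal is to predict $b_tr_a$ from $(\tau_{1:t},a)$ without further access to the evaluator. The latent table $r$ itself need not be identifiable under our assumptions.

## 4 Quotient Structure of Belief-Based Rewards

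Let $\mathcal B$ be the set of pairs $z=(z^1,z^2)$ of vectors in the unit ball of $\ell_2$. Given a scale $B\ge1$, define
$$
N(z,w)=B\langle z^1,w^1\rangle,\qquad D(z,w)=B\langle z^2,w^2\rangle .
$$
A nonempty interval $I\subseteq[1,n]$ divides a word of length $n$ into a *segment* $x\in\mathbb X^I$ and a *context* $c\in\mathbb X^{I^c}$. We write $f(x,c)$ for the value of a function $f$ on that word.

**Definition 4.1 (Quotient).** A function $f:\mathbb X^n\to[-1,1]$ is a *$(\Lambda,B)$-quotient* if, for every nonempty interval $I$, there are maps $z^\star:\mathbb X^I\to\mathcal B$ and $w^\star:\mathbb X^{I^c}\to\mathcal B$ such that, for all $x$ and $c$,
$$
1\le D\big(z^\star(x),w^\star(c)\big)\le\Lambda,\qquad
f(x,c)=\frac{N\big(z^\star(x),w^\star(c)\big)}{D\big(z^\star(x),w^\star(c)\big)}.
$$

**Proposition 4.2.** *Under Assumption 3.1, let $b,b'$ be beliefs and let $g\in[-1,1]^{\mathbb S}$.*

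1. *For every $n$, the function $h\mapsto(b\cdot h)g$ on $\mathbb X^n$ is a $(\Lambda,B)$-quotient with $\Lambda=\Gamma^4$ and $B=\Gamma^8(|\hat{\mathbb S}|+1)$.*
2. *For every word $h$, we have $|(b\cdot h)g-(b'\cdot h)g|\le2e^{-|h|/\Gamma^2}$.*

The proof is in Appendix A. Part 2 is the classical forgetting bound (Cappé et al., 2005). In part 1, neither constant depends on $n$ or on $|\mathbb S|$.

## 5 Learning Quotients from Spliced Queries

Throughout this section, $f:\mathbb X^n\to[-1,1]$ is a $(\Lambda,B)$-quotient. We can query a fixed function $\tilde f:\mathbb X^n\to[-1,1]$ with $\|\tilde f-f\|_\infty\le\eta\le1$. We can also sample from a law $\mu$ on $\mathbb X^n$ that satisfies, for some $\kappa\ge1$,
$$
\mu_{I_1\cup I_2}\le\kappa\,\mu_{I_1}\otimes\mu_{I_2}\qquad\text{for all adjacent intervals }I_1,I_2. \tag{1}
$$
Set $m=\lceil64B^2/\eta^2\rceil$ and $M=m^4$.

### 5.1 A convex loss for quotients

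For a target $\varphi\in[-1,1]$ and $z,w\in\mathcal B$, define
$$
\ell(\varphi;z,w)=\min_{1\le d\le\Lambda}\Big(|N(z,w)-\varphi d|+|D(z,w)-d|\Big),
$$
$$
q(z,w)=\operatorname{clip}_{[-1,1]}\frac{N(z,w)}{\max\{D(z,w),1\}}.
$$
The loss is the $\ell_1$ distance from $(N,D)$ to a line segment, so it is convex and $1$-Lipschitz in $(N,D)$ for that norm. It is symmetric in $z,w$ and takes values in $[0,4B]$. Moreover,
$$
|q(z,w)-\varphi|\le\ell(\varphi;z,w),\qquad
|\ell(\varphi;z,w)-\ell(\varphi';z,w)|\le\Lambda|\varphi-\varphi'|. \tag{2}
$$
The first inequality holds because $|N-\varphi\max\{D,1\}|\le|N-\varphi d|+|D-d|$ for every $d\ge1$. The second holds because $d\le\Lambda$.

Let $\operatorname{Fit}\big((w_j,\varphi_j)_{j\le m}\big)$ be a deterministic procedure that returns a point $z\in\mathcal B$ minimizing
$$
\frac1m\sum_{j=1}^m\ell(\varphi_j;z,w_j) \tag{3}
$$
to within $\eta$. Projected subgradient descent from zero does this in polynomial time, and each component of its output lies in the span of the corresponding inputs.

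**Lemma 5.1 (Fitting inexact targets).** *Let $(w_j,f_j)_{j\le m}$ be independent copies of a random pair $(w,F)\in\mathcal B\times[-1,1]$, and put $\mathcal R(z)=\mathbb E\,\ell(F;z,w)$. Let $\varphi_j\in[-1,1]$ be arbitrary random variables, which may depend on the whole sample. If $\hat z$ minimizes (3) to within $\xi$, then*
$$
\mathbb E\,\mathcal R(\hat z)\le\inf_{z\in\mathcal B}\mathcal R(z)+\frac{2\Lambda}m\sum_j\mathbb E|\varphi_j-f_j|+\xi+\eta.
$$

### 5.2 Predictors and encoders

Bisect $[1,n]$ repeatedly to obtain a tree of intervals of height $\lceil\log_2n\rceil$. Give each node $I$ a context law $\bar\mu_I$ as follows. The root has the empty context. If $I$ has children $I_1,I_2$, set
$$
\bar\mu_{I_1}=\bar\mu_I\otimes\mu_{I_2},\qquad \bar\mu_{I_2}=\bar\mu_I\otimes\mu_{I_1}. \tag{4}
$$
A context is thus sampled by splicing pieces of independent logged words.

The algorithm alternates between two objects.

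- A *predictor* at $I$ is a function $\varphi_I(x,c)\in[-1,1]$. A context $c$ is *prepared* by making some queries, after which $\varphi_I(\cdot,c)$ can be evaluated without queries. Its error is
$$
\Delta_I=\mathbb E_{x\sim\mu_I,\;c\sim\bar\mu_I}\,|\varphi_I(x,c)-f(x,c)|.
$$
- An *encoder* at $I$ is a map $e:\mathbb X^I\to\mathcal B$ that can be evaluated without queries. Its defect is
$$
Q_I(e)=\mathbb E_{c\sim\bar\mu_I}\;\inf_{w\in\mathcal B}\;\mathbb E_{x\sim\mu_I}\,\ell\big(f(x,c);e(x),w\big).
$$

**Merge** turns encoders $e_1,e_2$ at the children of $I$ into a predictor at $I$.

1. Draw $u_1,\dots,u_m\sim\mu_{I_1}$ and $v_1,\dots,v_m\sim\mu_{I_2}$ independently, and store their encodings.
2. To prepare a context $c$, query all the values $\tilde f(u_iv_j,c)$. For each $i$, store
$$
w_i=\operatorname{Fit}\big((e_2(v_j),\tilde f(u_iv_j,c))_{j\le m}\big).
$$
3. On a segment $x=x_1x_2$, compute
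$$
\psi_i=q(e_2(x_2),w_i),\qquad
\hat w=\operatorname{Fit}\big((e_1(u_i),\psi_i)_{i\le m}\big),\qquad
\varphi_I(x,c)=q(e_1(x_1),\hat w).
$$

**Lemma 5.2 (Merging).** *The resulting predictor satisfies*
$$
\mathbb E\,\Delta_I\le\kappa\big(Q_{I_1}(e_1)+2\Lambda Q_{I_2}(e_2)+10\Lambda^2\eta\big).
$$

**Compress** turns a predictor at $I$ into an encoder at $I$.

1. Draw $x_1,\dots,x_M\sim\mu_I$ and $c_1,\dots,c_M\sim\bar\mu_I$ independently, and query all the values $\tilde f(x_i,c_j)$.
2. Find $z_i,w_j\in\mathcal B$ that minimize, to within $\eta$,
$$
\frac1{M^2}\sum_{i,j}\ell\big(\tilde f(x_i,c_j);z_i,w_j\big). \tag{5}
$$
This is a semidefinite program. Its variables are the Gram matrices of the first and second components, each with diagonal entries at most one.
3. Draw $j_1,\dots,j_m$ independently and uniformly from $\{1,\dots,M\}$, and prepare the contexts $c_{j_k}$.
4. Change orthonormal coordinates in each component so that every $w_{j_k}$ lies in $\mathbb R^m\times\mathbb R^m$. Round its coordinates toward zero to multiples of $1/m$, obtaining $\bar w_k$.
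5. Return the encoder
$$
e_I(x)=\operatorname{Fit}\big((\bar w_k,\varphi_I(x,c_{j_k}))_{k\le m}\big).
$$

**Lemma 5.3 (Compression).** *The resulting encoder satisfies*
$$
\mathbb E\,Q_I(e_I)\le2\Lambda\Delta_I+7\Lambda\eta.
$$

The factorizations found at different nodes need not agree with each other or with the true one.

### 5.3 Learning guarantee

> **Algorithm 1: Learning a quotient by splicing**
>
> 1. At each leaf $I$, set $\varphi_I=\tilde f$. A context is prepared by querying all $|\mathbb X|$ letters in that position.
> 2. Proceed up the tree. At each internal node, apply Compress to the predictors of its two children, and then apply Merge.
> 3. At the root, prepare the empty context and return the predictor as $\hat f$.

**Theorem 5.4 (Learning quotients).** *Algorithm 1 satisfies*
$$
\mathbb E\,\|\hat f-f\|_{L^1(\mu)}\le(37\kappa\Lambda^2)^{\lceil\log_2n\rceil}\,\eta.
$$
*The numbers of samples and queries, the training time, and the time to evaluate $\hat f$ are polynomial in $n$, $|\mathbb X|$, $B$ and $1/\eta$. The queried words do not depend on the answers, and evaluating $\hat f$ requires no queries.*

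**Proof sketch.** Lemmas 5.2 and 5.3 are linear in the incoming error, so each level costs a fixed factor. Each encoder retains only $m$ contexts, so the representation does not grow with the level. Full proofs are in Appendices B and C.

## 6 Preference-Based Reward Learning without a Dynamics Model

### 6.1 Reward estimation guarantee

**Theorem 6.1 (Main result).** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 3.1 and 3.3 hold, and let $\epsilon,\delta\in(0,1/2)$. An algorithm that knows only $\mathbb A,\hat{\mathbb S},T,\Gamma,\epsilon,\delta$ submits one batch of comparisons and returns functions $\hat r_t$. With probability at least $1-\delta$,*
$$
\mathbb E_{\tau\sim\mu}\big|\hat r_t(\tau_{1:t},a)-b_tr_a\big|\le\epsilon
\qquad\text{for all }0\le t<T\text{ and }a\in\mathbb A. \tag{6}
$$
*The numbers of logged trajectories and comparisons, the training time, and the evaluation time are all at most*
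$$
\Gamma^{C\log\Gamma}\left(\frac{|\mathbb A|\,|\hat{\mathbb S}|\,T\,\log(2/\delta)}{\epsilon}\right)^{C}. \tag{7}
$$

*If $T\ge C\Gamma^2\big(\log^2\Gamma+\log(1/\epsilon)\big)$, the algorithm can use only comparisons between trajectories of length exactly $T$. In that case, (6) holds for $t\ge\lceil\Gamma^2\log(4/\epsilon)\rceil$, with $r$ shifted by a single additive constant.*

**Proof sketch.** Comparing a history with its one-step extension reveals a noisy value of the belief-based reward. At a fixed horizon, shifting a padded history by one position does the same. By Proposition 4.2, it suffices to apply Theorem 5.4 to windows of length $O(\Gamma^2\log(1/\epsilon))$. The full proof is in Appendix D.

**Remark 6.2 (Complexity regimes).** For each fixed bound on the transition scores, (7) is a polynomial whose degree does not depend on that bound. It does not involve the number of states, the feature dimension or the network width. For tabular models with inverse-polynomial transition probabilities, (7) is quasi-polynomial. Enumerating the same windows would cost $(|\mathbb A||\hat{\mathbb S}|)^{\Theta(\Gamma^2\log(1/\epsilon))}$.

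### 6.2 Hardness of passive reward learning

A *passive example* consists of two independent logged trajectories, together with feedback whose law depends on the evaluator only through the belief-based rewards along them. This includes a Bradley–Terry label for the pair, as well as labels comparing their prefixes. A *statistical query* with tolerance $\theta$ returns, to within $\theta$, the expectation of a chosen $[-1,1]$-valued function of an example.

**Proposition 6.3.** *Let $k\ge1$ and $p\ge2$ be integers, let $T>k$, and let $\beta\in(0,1)$. There is a family of strictly positive POMDPs with one action, $4(k+1)$ states and $2^p$ observations such that the following hold.*

1. *Each model, together with the logs it generates, satisfies Assumptions 3.1 and 3.3 with $\Gamma=\max\{4(k+1),1/\beta\}$. Any two transition rows overlap in mass at least $\beta$.*
2. *Suppose that a learner makes $N_{\rm SQ}$ statistical queries with tolerance $\theta$. If it achieves (6) with $\epsilon=\frac12(1-\beta)^{2k+1}$ and probability at least $1/2$ on every model in the family, then*
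$$
\frac{3N_{\rm SQ}}{\theta^2}+4\ge\frac{(2^p-1)^k}{2}.
$$

The proof is in Appendix E. Two choices of parameters give the announced separations.

- With $p=2$ and $\beta=1/(4k+4)$, we have $\epsilon\ge1/4$. Passive learning needs $N_{\rm SQ}/\theta^2=2^{\Omega(\Gamma)}$. At $T=k+1$, the bound (7) is $\Gamma^{O(\log\Gamma)}$.
- With $\beta=4/5$, the family satisfies the Dobrushin condition $(1-\kappa_P)(4-3\kappa_\Phi)<1$ of Zolnouri and Cayci, where $\kappa_P,\kappa_\Phi$ are the minimal row overlaps of $P,\Phi$. Passive learning needs $N_{\rm SQ}/\theta^2=|\hat{\mathbb S}|^{\Omega(\log(1/\epsilon))}$. Here $\Gamma=O(\log(1/\epsilon))$, so (7) is polynomial.

## 7 Conclusion

Belief-based rewards can be learned efficiently without estimating the hidden dynamics, provided that the learner may splice the trajectories it shows to the evaluator. Identifiability, local initialization and known features are then unnecessary, and the error can be made arbitrarily small.

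The result has several limitations. The polynomial has large degree, and the evaluator must follow its Bayesian model on spliced trajectories. Accuracy is guaranteed on the logged distribution, so policy optimization still requires coverage. The lower bound applies to statistical-query algorithms only. We do not know whether the factor $\Gamma^{O(\log\Gamma)}$ can be made polynomial, or whether zero transition probabilities can be allowed at a cost polynomial in $|\mathbb S|$.

## Appendix A: Proof of Proposition 4.2

Let $Z_h=K_h\mathbf 1$. If $h=(a,y)h'$, Assumption 3.1 places $Z_h(s)$ within a factor $\Gamma$ of
$$
\sum_{s'}\pi(s')\Phi(y\mid s')Z_{h'}(s').
$$
This sum does not depend on $s$, and it is positive by induction. Hence, for every word $h$, including the empty word,
$$
\bar Z_h:=Z_h/\min_sZ_h(s)\quad\text{takes values in }[1,\Gamma^2]. \tag{8}
$$
Let $\pi_y$ be the distribution proportional to $\pi(\cdot)\Phi(y\mid\cdot)$. Every one-step state prediction is within a factor $\Gamma$ of $\pi$. Therefore, for any belief $b$ and any nonempty word $h$ with last observation $y(h)$,
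$$
b\cdot h\le\Gamma^2\pi_{y(h)}. \tag{9}
$$

**Part 1.** Write the word as $uxv$, with segment $x$ and context $(u,v)$. If $u$ is empty, introduce a symbol $\circ$ and set $y(u)=\circ$ and $\pi_\circ=b$, so that (9) also holds for $u$.

Let $\delta_s$ be the point mass at $s$, and put $g_v(s')=(\delta_{s'}\cdot v)g\in[-1,1]$. Since $K_x(s,s')=Z_x(s)(\delta_s\cdot x)(s')$, we have $(b\cdot uxv)g=N/D$, where
$$
D=\sum_{s,s'}(b\cdot u)(s)\,\bar Z_x(s)\,(\delta_s\cdot x)(s')\,\bar Z_v(s')
$$
and $N$ is the same sum with the additional factor $g_v(s')$. By (8), $D\in[1,\Gamma^4]$.

Consider functions of $(y,y',s,s')$, where $y\in\hat{\mathbb S}\cup\{\circ\}$ and $y'\in\hat{\mathbb S}$. Give them the inner product with weights $\pi_y(s)\pi_{y'}(s')$, omitting coordinates of weight zero. Then $D$ is the inner product of
$$
\mathbf 1\{y'=y(x)\}\,\bar Z_x(s)\frac{(\delta_s\cdot x)(s')}{\pi_{y'}(s')}
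\qquad\text{and}\qquad
\mathbf 1\{y=y(u)\}\,\bar Z_v(s')\frac{(b\cdot u)(s)}{\pi_y(s)}.
$$
The first function depends only on the segment and the second only on the context. Multiplying the second by $g_v(s')$ gives $N$.

By (8) and (9), all these functions are bounded by $\Gamma^4$. Each is supported on at most $|\hat{\mathbb S}|+1$ pairs $(y,y')$, and each pair carries total weight one. Their norms are therefore at most $\Gamma^4(|\hat{\mathbb S}|+1)^{1/2}=\sqrt B$. Dividing them by $\sqrt B$ gives the required maps.

**Part 2.** Conditional on $h=h_1\cdots h_n$, the latent states form a Markov chain whose $i$th kernel is
$$
K_{h_i}(s,s')\,Z_{h_{i+1:n}}(s')\,/\,Z_{h_{i:n}}(s).
$$
This kernel does not depend on the initial belief. Each of its rows dominates $\Gamma^{-2}$ times the distribution proportional to $\pi(s')\Phi(y_i\mid s')Z_{h_{i+1:n}}(s')$. It therefore contracts total variation by the factor $1-\Gamma^{-2}$. After $n$ steps,
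$$
\|b\cdot h-b'\cdot h\|_1\le2(1-\Gamma^{-2})^n\le2e^{-n/\Gamma^2}. \qquad\blacksquare
$$

**The examples following Assumption 3.3.** Under fixed or independent actions, $\mu(v\mid u)$ is the probability of the actions in $v$ multiplied by $(\nu_0\cdot u)Z_v$, computed in the logging model. By (8), it varies with $u$ by a factor of at most $\Gamma^2$. Its average over $u$ is the marginal probability of $v$, which proves the first claim.

For the second, the past $u$ and the future $v$ are independent given the joint state $S$. Hence
$$
\mu(uv)=\sum_s\frac{\mathbb P(u,S=s)\,\mathbb P(v,S=s)}{\mathbb P(S=s)}\le\Gamma^2\,\mathbb P(u)\,\mathbb P(v).
$$

## Appendix B: Proofs of Lemmas 5.1–5.3

### B.1 Proof of Lemma 5.1

We use the vector contraction inequality of Maurer (2016). If $G_j:\mathbb R^2\to\mathbb R$ are $K$-Lipschitz in the Euclidean norm and $\mathcal V\subseteq(\mathbb R^2)^m$, then
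$$
\mathbb E\sup_{v\in\mathcal V}\sum_j\varepsilon_jG_j(v_j)
\le\sqrt2\,K\;\mathbb E\sup_{v\in\mathcal V}\sum_j(\varepsilon_{j1}v_{j1}+\varepsilon_{j2}v_{j2}),
$$
where all the signs are independent and uniform.

Our loss is $\sqrt2$-Lipschitz in $(N,D)$ for the Euclidean norm. Also,
$$
\mathbb E\sup_z\sum_j\varepsilon_{j1}N(z,w_j)=B\,\mathbb E\Big\|\sum_j\varepsilon_{j1}w_j^1\Big\|\le B\sqrt m,
$$
and the same bound holds for $D$. Put $\hat{\mathcal R}(z)=m^{-1}\sum_j\ell(f_j;z,w_j)$. Symmetrization gives, for every sample size $m$,
$$
\mathbb E\sup_z\big(\mathcal R(z)-\hat{\mathcal R}(z)\big)\le\frac{8B}{\sqrt m}. \tag{10}
$$
For our choice of $m$, this is at most $\eta$. For every fixed $z$, approximate optimality and (2) give
$$
\hat{\mathcal R}(\hat z)\le\hat{\mathcal R}(z)+\frac{2\Lambda}m\sum_j|\varphi_j-f_j|+\xi.
$$
Take expectations, apply (10), and take the infimum over $z$. $\blacksquare$

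### B.2 Proof of Lemma 5.2

First let $x_1\sim\mu_{I_1}$, $x_2\sim\mu_{I_2}$ and $c\sim\bar\mu_I$ be independent of each other and of the samples drawn by Merge.

Condition on $(u_i,c)$ and apply Lemma 5.1 to the sample $(v_j)$. The targets have error at most $\eta$, and $w_i$ does not depend on $x_2$. By (4), the pair $(u_i,c)$ has law $\bar\mu_{I_2}$. Averaging over this pair and using (2) gives
$$
\mathbb E|\psi_i-f(u_ix_2,c)|\le Q_{I_2}(e_2)+2\Lambda\eta+2\eta\le Q_{I_2}(e_2)+4\Lambda\eta.
$$

Next condition on $(x_2,c)$ and apply Lemma 5.1 to the sample $(u_i)$, with true targets $f(u_ix_2,c)$ and inexact targets $\psi_i$.The vector $\hat w$ does not depend on $x_1$, and $(x_2,c)$ has law $\bar\mu_{I_1}$. Thus
$$
\mathbb E|\varphi_I(x_1x_2,c)-f(x_1x_2,c)|
\le Q_{I_1}(e_1)+2\Lambda\big(Q_{I_2}(e_2)+4\Lambda\eta\big)+2\eta.
$$
By (1), replacing $\mu_{I_1}\otimes\mu_{I_2}$ with $\mu_I$ multiplies this bound by at most $\kappa$. $\blacksquare$

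### B.3 Proof of Lemma 5.3

The predictor $\varphi_I$ is fixed throughout. Define the empirical defect
$$
\hat Q(e)=\frac1M\sum_{j=1}^M\;\inf_{w\in\mathcal B}\;\frac1M\sum_{i=1}^M\ell\big(f(x_i,c_j);e(x_i),w\big).
$$

**Step 1: the semidefinite program.** The factorization in Definition 4.1 has zero loss against $f$. By (2), the optimum of (5) is at most $\Lambda\eta$. Applying (2) again shows that the computed vectors satisfy
$$
\frac1{M^2}\sum_{i,j}\ell\big(f(x_i,c_j);z_i,w_j\big)\le2\Lambda\eta+\eta\le3\Lambda\eta. \tag{11}
$$

**Step 2: the empirical defect.** Condition on the table and on the solution of (5). Rounding moves each component of $w_{j_k}$ by at most $m^{-1/2}$, so it changes each loss by at most $2B/\sqrt m\le\eta/4$. After the change of coordinates is undone, $e_I(x_i)$ therefore minimizes
$$
z\longmapsto\frac1m\sum_k\ell\big(\varphi_I(x_i,c_{j_k});z,w_{j_k}\big)
$$
to within $2\eta$.

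For each $i$, apply Lemma 5.1 to the uniform distribution on the pairs $(w_j,f(x_i,c_j))$, $j\le M$, using $z_i$ to bound the infimum. Average over $i$, apply (11), and then average over the table. Each $(x_i,c_j)$ has law $\mu_I\otimes\bar\mu_I$, so
$$
\mathbb E\,\hat Q(e_I)\le3\Lambda\eta+2\Lambda\Delta_I+3\eta. \tag{12}
$$

**Step 3: new segments and contexts.** The encoder is determined by the code $\omega=(j_k,\bar w_k)_{k\le m}$ and the contexts indexed by that code. Denote it by $e_\omega$. Since $m\ge64$, the set $\Omega$ of possible codes satisfies
$$
\log|\Omega|\le m\log M+2m^2\log(2m+1)\le m^3.
$$

Fix a code $\omega\in\Omega$ and condition on the at most $m$ contexts it indexes. Then $e_\omega$ is a fixed function, independent of all the segments and of the remaining contexts.

Apply (10), with sample size $M$, to each remaining context. The terms of $\hat Q$ for the conditioned contexts are nonnegative, and $Q_I\le4B$. Hence the conditional mean of $\hat Q(e_\omega)$ is at least
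$$
Q_I(e_\omega)-\frac{8B}{\sqrt M}-\frac{4Bm}M.
$$
Changing one segment or one remaining context changes $\hat Q(e_\omega)$ by at most $4B/M$. By the bounded-differences inequality, its deviation from the conditional mean is sub-Gaussian with variance proxy $8B^2/M$.

This sub-Gaussian bound also holds after averaging over the conditioned contexts. The maximal inequality for sub-Gaussian variables, which needs no independence between codes, gives
$$
\mathbb E\max_{\omega\in\Omega}\big(Q_I(e_\omega)-\hat Q(e_\omega)\big)
\le\frac{8B}{\sqrt M}+\frac{4Bm}M+4B\sqrt{\frac{\log|\Omega|}M}
\le\frac{8B}{\sqrt m}\le\eta.
$$
Adding this to (12) proves the lemma. $\blacksquare$

## Appendix C: Proof of Theorem 5.4

**Accuracy.** A leaf predictor has error at most $\eta$. Suppose that both children of $I$ have predictors with expected error at most $\bar\Delta$, where $\bar\Delta\ge\eta$. Every call uses fresh samples, so the lemmas apply conditionally on earlier calls.

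By Lemma 5.3, both encoders have expected defect at most $9\Lambda\bar\Delta$. By Lemma 5.2,
$$
\mathbb E\,\Delta_I\le\kappa\big(27\Lambda^2\bar\Delta+10\Lambda^2\eta\big)\le37\kappa\Lambda^2\bar\Delta.
$$
Induction on the height gives the stated bound.

**Queries.** The tree has fewer than $2n$ nodes. Each call to Compress queries $M^2$ table entries and prepares $m$ contexts. Preparing a context takes $m^2$ direct queries at an internal node and $|\mathbb X|$ at a leaf. It triggers no further preparation at lower nodes, because their encoders need no queries. All the queried words are determined by the samples and the random indices $j_k$.

**Time.** To evaluate an encoder or predictor at $I$, evaluate each child's encoder once and reuse the two results for all retained contexts. All encodings lie in $\mathbb R^m\times\mathbb R^m$, so the remaining work at $I$ is polynomial in $m$. A full evaluation thus takes $n\operatorname{poly}(m)$ arithmetic operations. Training consists of polynomially many samples, evaluations, calls to Fit, and semidefinite programs of polynomial size. $\blacksquare$

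## Appendix D: Proof of Theorem 6.1

Set
$$
L=\lceil\Gamma^2\log(4/\epsilon)\rceil,\qquad
\eta=\frac\epsilon{96}\,(37\Gamma^{10})^{-\lceil\log_2L\rceil}.
$$
For an absolute constant $C_1$,
$$
\log(1/\eta)\le\log(96/\epsilon)+C_1\log\Gamma\,\big(\log\Gamma+\log\log(4/\epsilon)\big).
$$
Using $ab\le a^2+b^2$ and $(\log x)^2\le x$ for $x\ge1$, we obtain
$$
\log(1/\eta)=O\big(\log^2\Gamma+\log(1/\epsilon)\big). \tag{13}
$$

**Step 1: reduction to a window.** Fix $t$ and $a$. Let $n=\min\{t,L\}$, and define $f(h)=(\nu_0\cdot h)r_a$ on $\mathbb X^n$. If $h$ consists of the last $n$ letters of $\tau_{1:t}$, Proposition 4.2 gives
$$
|f(h)-b_tr_a|\le\epsilon/2.
$$
The same proposition shows that $f$ is a quotient with $\Lambda=\Gamma^4$. Marginalizing Assumption 3.3 gives (1) for the law of the window, with $\kappa=\Gamma^2$. When $t=0$, there is only one value to estimate, and Step 2 suffices.

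**Step 2: values from comparisons.** Fix an observation $y_0$. Appending the letter $(a,y_0)$ to $h$ increases the score by exactly $f(h)$. Comparing these two trajectories therefore gives a Bernoulli label with mean $\sigma(f(h))$.

The derivative of $\sigma$ is bounded below on $[-1,1]$. By Hoeffding's inequality, $O(\eta^{-2}\log(2/\delta'))$ labels give an estimate in $[-1,1]$ that is within $\eta$ of $f(h)$, except with probability $\delta'$. Reuse this estimate if the word is requested again. Let $\delta'$ be $\delta/2$ divided by the total number of value queries.

For the analysis, draw such an estimate for every word in advance, and replace it by $f(h)$ whenever its error exceeds $\eta$. This defines a function $\tilde f$ that is uniformly accurate and independent of the algorithm's samples. With probability at least $1-\delta/2$, it agrees with all the estimates actually used.

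**Step 3: learning and confidence.** Conditional on $\tilde f$, Theorem 5.4 gives expected $L^1$ error at most $\epsilon/96$. Call a run *good* if its error is at most $\epsilon/24$. By Markov's inequality, each run is good with probability at least $3/4$.

Make an odd number $J=O(\log(2T|\mathbb A|/\delta))$ of independent runs and take their pointwise median. Except with probability $\delta/(2T|\mathbb A|)$, at least $2J/3$ runs are good.

At every word, at least $J/2$ runs err by at least as much as the median, and at least $J/6$ of those are good. The median's error is therefore at most $6/J$ times the sum of the errors of the good runs. Its $L^1$ error is at most $\epsilon/4$.

Let $\hat r_t(\cdot,a)$ be this median applied to the window. Step 1 and a union bound over $(t,a)$ prove (6). Theorem 5.4 and (13) give (7). All comparisons are determined before any label is received.

**Step 4: comparisons at a fixed horizon.** Fix a letter $x_0=(a_0,y_0)$. The continuous map $b\mapsto b\cdot x_0$ has a fixed point $\bar b$ in the simplex. Put $r_0=\bar b\,r_{a_0}$ and $k=T-L-1$. For $h\in\mathbb X^L$, compare the length-$T$ words
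$$
\tau=x_0^k\,h\,(a,y_0),\qquad \tau'=x_0^{k+1}\,h.
$$
Their first $k$ rewards coincide. By Proposition 4.2, replacing $\nu_0$ with $\bar b$ changes each of the other $2(L+1)$ rewards by at most $2e^{-k/\Gamma^2}$. After this replacement, the rewards collected along $h$ cancel. Hence
$$
\big|U(\tau)-U(\tau')-2f(h)\big|\le4(L+1)e^{-k/\Gamma^2},
\qquad
f(h):=(\bar b\cdot h)\,\frac{r_a-r_0\mathbf 1}2.
$$
By (13) and the assumed lower bound on $T$, the right side is at most $\eta$. The score difference then lies in $[-3,3]$. Estimating it to within $\eta$ as in Step 2, halving, and clipping gives an $\eta$-accurate value of this new function $f$.

This function is again a quotient by Proposition 4.2, and Step 3 learns it to error $\epsilon/4$. For $t\ge L$, the value of $2f$ on the last $L$ letters is within $\epsilon/2$ of $b_tr_a-r_0$. Doubling the learned function proves the last assertion. $\blacksquare$

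## Appendix E: Proof of Proposition 6.3

**The family.** Let $\hat{\mathbb S}=\mathbb F_2^p$. A secret $J=(J_1,\dots,J_k)$ consists of $k$ nonzero vectors in $\mathbb F_2^p$. Define
$$
\chi_J(\tau)=\prod_{j=1}^k(-1)^{\langle J_j,y_j\rangle}.
$$
The states are triples $(j,\zeta,\xi)\in\{0,\dots,k\}\times\{\pm1\}^2$. A *restart* draws a uniform state.

- The initial state is $(0,1,1)$ with probability $1-\beta$ and is otherwise drawn by a restart.
- From $(j,\zeta,\xi)$ with $j<k$, the chain restarts with probability $\beta$. Otherwise, it moves to $(j+1,\zeta\xi',\xi')$ for a fresh uniform sign $\xi'$. From $j=k$, it always restarts.
- For $j\ge1$, the observation probabilities are $2^{-p}\big(1+(1-\beta)\xi(-1)^{\langle J_j,y\rangle}\big)$. For $j=0$, they are uniform.
- The reward is $\zeta\,\mathbf 1\{j=k\}$.

With $\pi$ uniform, each transition row lies between $\beta\pi$ and $4(k+1)\pi$. Given the counters and restart times, the signs $\xi_t$, $t\ge1$, are independent and uniform. The observations are therefore independent and uniform, and they are independent of the counters and restart times. This proves part 1.

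After any restart, $\zeta_t$ is a uniform sign independent of the counters and observations, so it contributes zero expected reward. Without a restart, the reward is nonzero only at time $k$. That event has probability $(1-\beta)^{k+1}$, and on it
$$
\mathbb E[\zeta_k\mid y_{1:k}]=(1-\beta)^k\chi_J(\tau).
$$
Thus the belief-based reward is $\gamma\chi_J(\tau)$ at time $k$, where $\gamma=(1-\beta)^{2k+1}$, and is zero at all other times.

**The query bound.** Given the two trajectories, the conditional mean of a query is a $[-1,1]$-valued function of the signs $\chi_J(\tau)$ and $\chi_J(\tau')$. It can be written as
$$
\psi_0+\psi_1\chi_J(\tau)+\psi_2\chi_J(\tau')+\psi_3\chi_J(\tau)\chi_J(\tau'),
$$
where the functions $\psi_i(\tau,\tau')$ do not depend on $J$ and satisfy $\sum_i\psi_i^2\le1$.

As $J$ varies, each of the three families of characters is orthonormal. By Cauchy–Schwarz and Bessel's inequality, the squared deviations of the query's mean from $\mathbb E\psi_0$ sum to at most $3$. The answer $\mathbb E\psi_0$ is therefore valid for all but $3/\theta^2$ secrets. Let the oracle give this answer whenever it is valid.

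Fix the learner's randomness. For all but $3N_{\rm SQ}/\theta^2$ secrets, the learner receives the same answers and returns the same function $\hat r_k$. Clip this function to $[-\gamma,\gamma]$, which cannot increase its error.

If its $L^1$ error is at most $\gamma/2$, then $\mathbb E[(\hat r_k/\gamma)\chi_J]\ge1/2$. By Bessel's inequality, this holds for at most four secrets. The learner thus succeeds on at most $3N_{\rm SQ}/\theta^2+4$ of the $(2^p-1)^k$ secrets. Averaging over its randomness proves part 2. $\blacksquare$
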